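\documentclass[10pt,conference,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{array}
\usepackage{tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}

\begin{document}

\title{PrefixPlace without Submodularity: A Direct Proof of the
$1/2$-Approximation for Prefix Key--Value Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The PrefixPlace planner of Wang and Buyya decides which equal-sized chunks of
prefix Key--Value (KV) state each worker of a Large Language Model (LLM)
service should store. Their main theorem says that, for nonnegative demands and
costs, optimizing the workers one at a time in any fixed order achieves at
least half of the optimal saving. Its proof establishes submodularity for two
objectives and then passes through a chain of auxiliary placements. We prove
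the full theorem, for both objectives at once, by summing one inequality
between numbers that the algorithm already computes and the savings of an
optimal placement. The proof uses no submodularity, auxiliary placement, or
external result. Its charging principle is classical; what we contribute is
the direct route. We also shorten the proofs of the two supporting theorems.
The $O(nk)$ single-worker oracle for $n$ chunks and budget $k$ needs no
invariant on earlier choices, and strong NP-hardness needs no convex gadget and
holds even when all workers share constant costs.
\end{abstract}

\section{Introduction}

A Large Language Model (LLM) service can avoid repeated work by storing the
Key--Value (KV) state of common prompt prefixes. A worker that lacks a chunk of
this state must recompute it or fetch it from a peer, so the value of one
worker's cache depends on what the others hold. Wang and Buyya~\cite{wb} model
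this placement problem and analyze \emph{WorkerGreedy}, which visits the
workers once and gives each the cache that adds the most saving. Their main
guarantee~\cite[Thm.~3]{wb} is that this achieves half of the optimum, whether
or not fetch costs depend on the source. We ask: \emph{how little is needed to
prove it?}

The proofs we know, in~\cite{wb} or obtainable from earlier work, have two
stages. The first fits the objective into a general class, such as submodular
functions, coverage functions, or auction valuations. The second analyzes the
greedy rule for that class. In~\cite{wb}, the first stage proves that both
objectives are monotone and submodular. The second adds an optimal placement to
the greedy one, a worker at a time, and applies diminishing returns along the
resulting chain.

We omit the first stage and the chain. The saving of one requester on one chunk
is a maximum over holders, so in an optimal placement a single holder supplies
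all of it. Whatever part of that saving WorkerGreedy fails to obtain was still
available at that holder's turn, and was therefore counted in its profit table.
Summing this observation proves the theorem. The same principle underlies the
coverage analysis of Chekuri and Kumar~\cite{ck} and, most closely, the auction
analysis of Dobzinski, Nisan, and Schapira~\cite{dns}. We claim a simpler proof
of the placement theorem, and no new principle for greedy algorithms.

The paper gives three proofs, with theorems numbered as in~\cite{wb}.
\begin{itemize}
\item \textbf{The approximation guarantee.} Theorem~\ref{thm:half} gives the
factor $1/2$ for both objectives, all nonnegative demands and costs, and every
worker order. Its proof is one pointwise inequality and one summation.
\item \textbf{The exact oracle.} Theorem~\ref{thm:dp} justifies the known
$O(nk)$ recurrence for $n$ equal-sized chunks and budget $k$ by deleting a root
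from a forest.
\item \textbf{Hardness.} Theorem~\ref{thm:hard} obtains strong NP-hardness
directly from Bin Packing. It covers the costs used in~\cite{wb} as well as
constant costs with fetching cheaper than recomputation.
\end{itemize}

Sections~\ref{sec:setting} and~\ref{sec:model} state the model, and
Section~\ref{sec:alg} contains the proofs. Section~\ref{sec:eval} checks their
strength and compares them with earlier proofs. Section~\ref{sec:related}
credits related work, and Section~\ref{sec:conclusion} concludes.

\section{Problem Setting}
\label{sec:setting}

\subsection{Prefix tree and feasible placements}
The model is that of~\cite{wb}. A set $V$ of $n$ equal-sized chunks forms a
rooted tree, possibly below a dummy root that occupies no memory. We ignore the
dummy root and treat $V$ as a rooted forest. A set of nodes of a forest is
\emph{parent-closed} if it contains the parent of each of its non-root members.
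There are $M$ workers, and worker $h$ has an integer budget $k_h\ge0$. A set
$X\subseteq V$ is \emph{feasible for $h$} if it is parent-closed and
$|X|\le k_h$. A feasible placement $\bm T=(T_1,\ldots,T_M)$ gives each worker a
set feasible for it.

\subsection{Demand and cost model}
Worker $m$ has demand $\Lambda_m(b)$ for chunk $b$. It pays nothing for a local
copy, $w_m(b)$ to recompute the chunk, and $f_{m\leftarrow h}(b)$ to fetch it
from another worker $h$ that holds it. It uses the cheapest available option.
Demands and costs are arbitrary nonnegative numbers. Fetch costs are called
\emph{requester-side} if $f_{m\leftarrow h}(b)=f_m(b)$ for all $h\ne m$, and
\emph{source-dependent} in general. Running times count arithmetic operations
and comparisons, and $[x]_+$ denotes $\max\{x,0\}$.

\section{Optimization Model and Marginal Profits}
\label{sec:model}

\subsection{One objective for both cost models}
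Compared with recomputation, a copy of $b$ at worker $h$ saves requester $m$
the amount
\[
u_h(m,b)=
\begin{cases}
\Lambda_m(b)\,w_m(b), & h=m,\\
\Lambda_m(b)\,[w_m(b)-f_{m\leftarrow h}(b)]_+, & h\ne m.
\end{cases}
\]
The saving of a placement on the pair $(m,b)$, and its total saving, are
\begin{equation}
s_{\bm T}(m,b)=\max_{h:\,b\in T_h}u_h(m,b),\quad
G(\bm T)=\sum_{m,b}s_{\bm T}(m,b),
\label{eq:G}
\end{equation}
where an empty maximum is $0$. The task is to maximize $G$ over feasible
placements. This single formula covers both objectives of~\cite{wb};
Section~\ref{sec:strength} matches the notation.

\subsection{Marginal profits and the greedy rule}
WorkerGreedy starts with all caches empty. It visits each worker once and gives
it a feasible set that increases $G$ the most, breaking ties arbitrarily.
Number the workers in the order visited. Just before the turn of $h$, the
saving on $(m,b)$ is
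\[
v_h(m,b)=\max_{\ell<h:\,b\in T_\ell}u_\ell(m,b).
\]
Since $\max\{v,u\}-v=[u-v]_+$, giving $h$ the set $X$ increases $G$ by exactly
$p_h(X)=\sum_{b\in X}p_h(b)$, where
\begin{equation}
p_h(b)=\sum_m\,[u_h(m,b)-v_h(m,b)]_+ .
\label{eq:profit}
\end{equation}
Thus $T_h$ maximizes $p_h(X)$ over the sets $X$ feasible for $h$.

\section{Algorithms and Guarantees}
\label{sec:alg}

The three proofs in this section are independent of one another. The main
result is Theorem~\ref{thm:half}.

\subsection{Exact single-worker oracle}
Each greedy turn is a tree knapsack problem with unit sizes. We keep the
Dynamic Programming (DP) recurrence of~\cite{wb}, but let each state describe a
forest of its own. No record of earlier choices is then needed.

\begin{theorem}[Single-worker oracle]
\label{thm:dp}
In a rooted forest with $n$ nodes and real node profits $p$, a most profitable
parent-closed set of at most $k\ge1$ nodes can be found in $O(nk)$ time and
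memory.
\end{theorem}
\begin{proof}
Number the nodes $1,\ldots,n$ in preorder, and let $z_i$ be the size of the
subtree of $i$. This takes $O(n)$ time. Let $V_i$ be the forest induced on
$\{i,\ldots,n\}$, in which a node whose parent is absent is a root. Let
$D[i,j]$ be the best profit of a parent-closed set of at most $j$ nodes in
$V_i$. It is $0$ if $i=n+1$ or $j=0$.

Node $i$ is a root of $V_i$. Deleting its whole tree leaves $V_{i+z_i}$, and
deleting only $i$ leaves $V_{i+1}$. The parent-closed sets of $V_i$ are
therefore those of $V_{i+z_i}$, together with those of $V_{i+1}$ with $i$
added. Hence, for $i\le n$ and $j\ge1$,
\[
D[i,j]=\max\{D[i+z_i,j],\ p(i)+D[i+1,j-1]\}.
\]
Fill the $O(nk)$ entries in decreasing order of $i$, and trace the maximizing
choices from $D[1,k]$ to recover the set.
\end{proof}

The table~\eqref{eq:profit} and the running maxima $v_h$ take $O(Mn)$ time per
worker, so one greedy pass takes $O(M^2n+n\sum_h k_h)$ time.

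\subsection{Joint placement: hardness and approximation}
The hardness proof uses the only external result in this paper. Bin Packing
asks whether items of positive integer sizes $c_1,\ldots,c_r$ can be assigned
to $q\le r$ bins with total size at most $B$ in each bin. It is NP-complete
even when all numbers are written in unary~\cite{gj}.

\begin{theorem}[Strong NP-hardness]
\label{thm:hard}
Fix integers $w(d)>f(d)\ge0$ for $d\ge1$, polynomially bounded in $d$ and
computable in time polynomial in $d$. Maximizing $G$ is strongly NP-hard even
if every worker pays $w(d)$ to recompute and $f(d)$ to fetch a chunk of depth
$d$, one worker of budget zero issues all requests, and all other workers have
the same positive budget.
\end{theorem}
\begin{proof}
Given a unary Bin Packing instance, hang disjoint paths of $c_1,\ldots,c_r$
chunks from a dummy root. Create $q$ holders of budget $B$, and a requester of
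budget zero with one request for each full path, hence unit demand for each
chunk. The instance and its numbers have polynomial size. A chunk of depth $d$
contributes $w(d)-f(d)>0$ to $G$ if some holder stores it, and $0$ otherwise.
The optimal value therefore tells us whether the holders can store all chunks
between them.

A packing lets them do so: each holder stores the paths of the items in one
bin. Conversely, suppose all chunks are stored, and assign item $i$ to a holder
of the leaf of path $i$. By parent closure that holder stores the whole path.
The paths are disjoint, so each holder receives items of total size at most
$B$.
\end{proof}

We now prove the main theorem.

\begin{theorem}[WorkerGreedy]
\label{thm:half}
For nonnegative demands and costs, requester-side or source-dependent, and for
every order of the workers, WorkerGreedy returns a feasible placement $\bm T$
such that $G(\bm T)\ge\frac12G(\bm O)$ for every feasible placement $\bm O$.
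\end{theorem}
\begin{proof}
Each $T_h$ is feasible by construction. Fix a pair $(m,b)$ and drop it from the
notation. Then
\begin{equation}
s_{\bm O}-s_{\bm T}\ \le\sum_{h:\,b\in O_h}[u_h-v_h]_+ .
\label{eq:point}
\end{equation}
Indeed, if the sum is empty, then $s_{\bm O}=0$. Otherwise $s_{\bm O}=u_h$ for
some $h$ in the sum, and that term alone bounds the left side because
$v_h\le s_{\bm T}$. Summing~\eqref{eq:point} over all pairs gives the first
step of
\begin{equation}
G(\bm O)-G(\bm T)\le\sum_h p_h(O_h)\le\sum_h p_h(T_h)=G(\bm T).
\label{eq:sum}
\end{equation}
The second step holds because $h$ could have chosen $O_h$, and the third
because the gains of the turns add up to the final saving.
\end{proof}

\subsection{Refinement and multiple starts}
The complete PrefixPlace planner runs WorkerGreedy in several orders. It then
replaces one worker's set by another feasible set whenever its oracle finds a
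sufficient increase in $G$, and returns the best candidate. There are finitely
many placements, so the replacements stop. Neither a replacement nor the final
selection lowers $G$, so Theorem~\ref{thm:half} also holds for the planner's
output.

\section{Evaluation of the Proofs}
\label{sec:eval}

We consider three Research Questions (RQs): whether the results have the full
strength of the originals (RQ1), which steps have been removed (RQ2), and
whether the short argument loses anything in the constant (RQ3).

\subsection{RQ1: are the theorems proved at full strength?}
\label{sec:strength}
The source-dependent objective $F_{\rm pair}$ of~\cite{wb} is~\eqref{eq:G} with
the factor $\Lambda_m(b)$ written outside the maximum. For requester-side
costs, the identity $w=\min\{w,f\}+[w-f]_+$ gives
\begin{align*}
s_{\bm T}(m,b)={}&\mathbf 1\{b\in T_m\}\,\Lambda_m(b)\min\{w_m(b),f_m(b)\}\\
&+\mathbf 1\{b\in\textstyle\bigcup_hT_h\}\,\Lambda_m(b)[w_m(b)-f_m(b)]_+ .
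\end{align*}
The sum of the right side over $(m,b)$ is their objective $F$. This identity
only matches notation and is not used in any proof above. As the objectives
agree, so do the greedy rules, and Theorem~\ref{thm:half}
contains~\cite[Thm.~3]{wb}. Theorem~\ref{thm:dp} contains~\cite[Thm.~1]{wb}.
Theorem~\ref{thm:hard} with $w(d)=2d$ and $f(d)=1$ gives~\cite[Thm.~2]{wb},
with the same costs and the same roles for the workers. It also allows the
constant costs $w=2$ and $f=1$.

The proof of Theorem~\ref{thm:half} allows the order to be chosen during the
run, since the workers can be numbered afterwards. If each turn obtains only a
fraction $\alpha\in(0,1]$ of the best profit, the second step
of~\eqref{eq:sum} acquires a factor $1/\alpha$. The guarantee becomes
$\alpha/(1+\alpha)$, as is known for locally greedy algorithms~\cite{gs}.

\subsection{RQ2: which steps are removed?}
\paragraph{Approximation}
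Table~\ref{tab:routes} lists the shortest routes to Theorem~\ref{thm:half} that
we know. Each of them compares a greedy choice with an optimal one and adds up
the greedy gains, as in the last two steps of~\eqref{eq:sum}. They differ in
what else they need. Here that is only~\eqref{eq:point}, which is checked on a
single term. The profit formula~\eqref{eq:profit} is not an added lemma, since
it is how the algorithm is implemented in~\cite{wb}.

Compared with the submodular proofs, we drop the verification of diminishing
returns, the placements that mix greedy and optimal sets, and the telescoping
sum or induction along them.

The auction route is the closest. One treats pairs $(m,b)$ as items and workers
as bidders whose valuations are maxima of additive functions. One then checks
that optimal welfare equals optimal saving and that WorkerGreedy simulates the
algorithm of~\cite{dns}. That algorithm moves items between bidders while
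raising their prices, and its analysis relates the prices to both the final and
the optimal allocation. Our $v_h$ are those prices, and~\eqref{eq:sum} is the
same accounting. The saving over this route is thus smaller: it consists of the
reduction, the simulation, and the two allocations.

\begin{table}[t]
\centering
\caption{Routes to the $1/2$ guarantee for WorkerGreedy.}
\label{tab:routes}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{0.22\linewidth}LL@{}}
\toprule
Route & To be shown first & Objects added for the analysis\\
\midrule
Submodular greedy~\cite{wb,fnw} & The objective is monotone and submodular &
Unions of greedy and optimal sets\\
\addlinespace[2pt]
Hybrid induction~\cite{krt} & An exchange inequality (ordered submodularity) &
Greedy prefixes joined to optimal suffixes\\
\addlinespace[2pt]
Group coverage~\cite{ck} & The maxima can be written as weighted coverage &
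A ground set of value levels\\
\addlinespace[2pt]
Auction prices~\cite{dns} & WorkerGreedy simulates the auction &
Valuations and item allocations\\
\addlinespace[2pt]
\textbf{This paper} & Inequality~\eqref{eq:point} & None\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Oracle}
The proof in~\cite{wb} carries an invariant that all ancestors of the current
node have been selected, and checks it for each kind of transition. A state in
Theorem~\ref{thm:dp} has no history, so these checks do not arise.

\paragraph{Hardness}
The reduction in~\cite{wb} starts from 3-Partition and also uses paths below a
dummy root. It combines fractional demands with costs that grow with depth, so
that the value of a partly stored path is quadratic in its length. It then
analyzes when a bound on this value is tight. Asking whether every chunk can be
stored makes all of this unnecessary, because a leaf already forces its whole
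path onto one worker.

\subsection{RQ3: is the constant tight?}
It is, for a single pass in a prescribed order. We adapt the standard example
for locally greedy algorithms~\cite[Sec.~3.1]{gks}. Take two chunks $x,y$ below
a dummy root and two workers of budget one. Let all recomputation costs be $1$,
and let $f_1\equiv1$ and $f_2\equiv0$. The only nonzero demands are
$\Lambda_1(y)=1$ and $\Lambda_2(x)=1+\delta$, where $\delta>0$. If worker~1
goes first, it stores $x$ and gains $1+\delta$, after which worker~2 can gain
nothing. The placement $(\{y\},\{x\})$ saves $2+\delta$. The ratio
$(1+\delta)/(2+\delta)$ tends to $1/2$ as $\delta\to0$.

\section{Related Work}
\label{sec:related}

\noindent\textbf{Prefix placement.}
The model, the algorithms, the profit formula, and the original forms of all
three theorems are due to Wang and Buyya~\cite{wb}, who also evaluate the
planner on measured cost profiles.

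\noindent\textbf{Greedy analyses.}
The factor $1/2$ for the locally greedy algorithm goes back to Fisher,
Nemhauser, and Wolsey~\cite{fnw}. Goundan and Schulz~\cite{gs} treat
approximate oracles, and Kleinberg, Ryu, and Tardos~\cite{krt} give a short
induction for functions of sequences. Charging the value that greedy misses to
the turn at which it was available appears in coverage form in~\cite{ck} and in
price form in~\cite{dns}. Our proof applies that idea directly to the profit
tables of WorkerGreedy.

\noindent\textbf{Tree knapsack and tree covering.}
Dynamic programs for tree knapsack that follow a depth-first order are due to
Johnson and Niemi~\cite{jn} and to Cho and Shaw~\cite{cs}, whose running time
is the number of nodes times the capacity. Reading a preorder suffix as a
forest is folklore. Bin packing is used for vehicle routing on trees
in~\cite{llm}, and Chen and Marx~\cite{cm} show that covering a tree by rooted
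subtrees is hard even with unit weights. Theorem~\ref{thm:hard} applies this
covering view to the tree already used in~\cite{wb}.

\section{Conclusions and Future Work}
\label{sec:conclusion}
For nonnegative demands and costs, the $1/2$ guarantee of WorkerGreedy follows
for both objectives by summing one inequality over requester--chunk pairs. The
exact oracle follows by deleting a root from a forest, and strong NP-hardness
follows from packing paths into workers. The constant is tight for a single
pass in a prescribed order. Our example does not limit the complete planner,
which tries several orders and refines each result. We leave its exact
worst-case ratio for future work.

\begin{thebibliography}{12}

\bibitem{wb}
Z.~Wang and R.~Buyya, ``PrefixPlace: Provable prefix key--value placement for
large language model serving under heterogeneous compute and transfer costs,''
arXiv:2608.01655, 2026.

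\bibitem{ck}
C.~Chekuri and A.~Kumar, ``Maximum coverage problem with group budget
constraints and applications,'' in \emph{Proc. APPROX--RANDOM}, LNCS 3122,
2004, pp.~72--83.

\bibitem{dns}
S.~Dobzinski, N.~Nisan, and M.~Schapira, ``Approximation algorithms for
combinatorial auctions with complement-free bidders,'' \emph{Math. Oper. Res.},
vol.~35, no.~1, pp.~1--13, 2010.

\bibitem{gj}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to
the Theory of NP-Completeness}. W.~H. Freeman, 1979.

\bibitem{gs}
P.~R. Goundan and A.~S. Schulz, ``Revisiting the greedy approach to submodular
set function maximization,'' \emph{Optimization Online}, preprint, 2007.

\bibitem{fnw}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey, ``An analysis of
approximations for maximizing submodular set functions---II,'' \emph{Math.
Programming Study}, vol.~8, pp.~73--87, 1978.

\bibitem{krt}
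J.~Kleinberg, E.~Ryu, and \'E.~Tardos, ``Ordered submodularity and its
applications to diversifying recommendations,'' arXiv:2203.00233, 2022.

\bibitem{gks}
D.~Golovin, A.~Krause, and M.~Streeter, ``Online learning of assignments that
maximize submodular functions,'' arXiv:0908.0772, 2009.

\bibitem{jn}
D.~S. Johnson and K.~A. Niemi, ``On knapsacks, partitions, and a new dynamic
programming technique for trees,'' \emph{Math. Oper. Res.}, vol.~8, no.~1,
pp.~1--14, 1983.

\bibitem{cs}
G.~Cho and D.~X. Shaw, ``A depth-first dynamic programming algorithm for the
tree knapsack problem,'' \emph{INFORMS J. Comput.}, vol.~9, no.~4,
pp.~431--438, 1997.

\bibitem{llm}
M.~Labb\'e, G.~Laporte, and H.~Mercure, ``Capacitated vehicle routing on
trees,'' \emph{Oper. Res.}, vol.~39, no.~4, pp.~616--622, 1991.

\bibitem{cm}
L.~Chen and D.~Marx, ``Covering a tree with rooted subtrees,''
arXiv:1902.08218, 2019.

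\end{thebibliography}

\end{document}
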